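# The Price of an Unknown Source in Locally Private Publishing under Metric Distortion

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sarwate and Sankar asked how much local differential privacy risk is needed to publish data from a source known only to lie in a class. We study this question for i.i.d. data on a finite metric space, with the metric as the distortion, when many individuals report non-interactively and the collector may process their reports jointly. Suppose that each source in the class, if known, could be published with risk ε and distortion D. We bound the worst-case risk needed to reach distortion CD on the whole class. For a family of metrics, some constant C keeps this risk uniformly bounded at every ε if and only if the metrics have constant-size distance sketches. The risk is then O(ε²) for ε ≥ 1. For C ≥ 64 and ε at least a large multiple of log C, the worst case over Euclidean or ℓ₁ metrics is Θ(ε²/log C). In the same range we determine the worst case over all M-point metrics up to absolute constants. For large M it is Θ((log M)/C).**

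## I. Introduction

An agency that collects sensitive records must often fix its collection method before it knows much about the population. Under local differential privacy this is a serious constraint. Individuals randomize their own records, and a randomizer suited to one population may discard exactly what is needed for another. The records may be locations, lists of attributes, or strings, each with its own notion of a good approximation.

Sarwate and Sankar [1] modeled this as a robust rate-distortion problem: find the most private channel that meets a distortion target for every source in a class $\mathcal P$. They solved the binary case and conjectured a risk of $\log(M-1)+\log\frac{1-D}{D}$ for $M$-ary Hamming distortion. Kalantari, Sankar, and Sarwate [2] proved this formula when the convex hull of $\mathcal P$ contains the uniform distribution, and showed that other classes can do better. Ghazi et al. [3] found the optimal channel for one known source under Hamming distortion, and proposed learning the source in stages.

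In [1] and [2] the output of the channel is itself the published record. However, a collector holding many reports can estimate the source and then decode each report accordingly, as in empirical Bayes estimation and universal denoising [4], [5]. This costs no privacy and requires no interaction. How much of the penalty for not knowing the source can be removed in this way? Is the growth in $\log M$ inherent?

We answer these questions for metric distortions, allowing a factor $C$ in distortion. We call the risk needed by one channel to compete with all source-specific channels of risk $\varepsilon$ the *price* $\Pi_C(\varepsilon)$. Our main lower bound shows that a competitive channel yields a threshold embedding of the alphabet into Euclidean space. Together with a converse, this gives a dichotomy. If a family of metrics has constant-size sketches, the price is $O(\varepsilon^2)$ for some constant $C$ and all $\varepsilon\ge1$. Otherwise it is unbounded on the family for every $C$ and every $\varepsilon\geq\log(24C)$. Euclidean and $\ell_1$ distances, which include Hamming distortion, are of the first kind. Edit distance is of the second.

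We also find the exact order of the worst case. For $C\ge2$ and $\varepsilon$ at least a large multiple of $\log C$, the largest price on $M$ points is of order

$$\varepsilon+\frac{\log M}{C}+\min\left\{\log M,\ \frac{\varepsilon^2}{\log\Gamma}\right\},\qquad \Gamma=2+\frac{C\varepsilon^2}{\varepsilon^2+\log M}.\tag{1}$$

Several lines of work are related. Mechanisms that are exactly optimal for every prior after remapping exist for a single count [6] but not in general [7]. Interaction can reduce sample size in the local model [8]; the gap we find persists as the sample size grows. Compression with uncertain priors [9] concerns exact recovery when the sender's and receiver's priors are close. Our lower bound is closest in spirit to those of Andoni, Jayram, and Pătraşcu [10] and Andoni, Krauthgamer, and Razenshteyn [11], who derive embeddings from distance-estimation protocols. Our channels are not assumed to estimate distances, and their decoders know the source, so we need a different argument.

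## II. Problem models

Notation: $(\mathcal X,d)$ is a metric space with $2\le|\mathcal X|<\infty$, and it is also the reproduction alphabet. We write $B(x,r)$ for a closed ball and $d(x,S)=\min_{s\in S}d(x,s)$. KL is relative entropy, TV is total variation distance, and logarithms are natural. Asymptotic notation hides absolute constants unless stated otherwise, and $c_0$ is a sufficiently large absolute constant.

### A. Private channels

A channel $Q$ from $\mathcal X$ to a finite set is *$\alpha$-private*, or has risk $\alpha$, if $Q(y|x)\le e^\alpha Q(y|x')$ for all $x,x',y$. Such a channel has $I(X;Y)\le\alpha$ for every input distribution [1]. For a source $P$, let

$$\Delta(P,Q)=\min_g\mathbb E_{P\times Q}\,d(X,g(Y)),\qquad D^*(P,\varepsilon)=\min_{Q\ \varepsilon\text{-private}}\Delta(P,Q).$$

Mapping $X$ to its nearest point in a set $S$ and applying randomized response on $S$ shows that

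$$D^*(P,\varepsilon)\le\mathbb E_P\,d(X,S)+(|S|-1)e^{-\varepsilon}\operatorname{diam}S.\tag{2}$$

### B. Classes of sources

Let $\mathcal P(\varepsilon,D)=\{P:D^*(P,\varepsilon)\le D\}$. This is the largest class whose members can each be published with risk $\varepsilon$ and distortion $D$. Given $C\ge1$, a channel $Q$ *serves* $(\varepsilon,D)$ if $\Delta(P,Q)\le CD$ for all $P\in\mathcal P(\varepsilon,D)$. The price is

$$\Pi_C(\varepsilon)=\sup_{D>0}\ \inf\{\alpha:\text{some $\alpha$-private channel serves }(\varepsilon,D)\}.$$

The decoder $g$ may depend on $P$, but the channel may not. Requiring a single decoder as well recovers the model of [1].

### C. Joint processing

In a non-interactive protocol, $n$ individuals with i.i.d. data share a finite random variable $\omega$. Each applies an $\alpha$-private channel, which may depend on $\omega$ and on the individual's index. The collector computes $\hat X^n$ from $\omega$ and all the reports. The distortion is $\frac1n\sum_i\mathbb E\,d(X_i,\hat X_i)$.

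**Proposition 1** *For every such protocol there is an $\alpha$-private $Q$ such that the distortion under each $P$ is at least $\Delta(P,Q)$. Conversely, for $\alpha>0$ and each $\alpha$-private $Q$, there are protocols with distortion at most $\Delta(P,Q)+o(1)$ as $n\to\infty$, uniformly in $P$.*

*Proof:* Let $Q$ choose a uniform index $i$ and output $i$, $\omega$, and the report of individual $i$. A decoder that knows $P$ can simulate the other reports and run the collector. This proves the first claim.

For the second, let $\lceil\sqrt n\rceil$ individuals use randomized response on $\mathcal X$. That channel is invertible, so it gives an estimate $\hat P$ with $\mathbb E\|\hat P-P\|_1\to0$ uniformly. The others use $Q$ and are decoded optimally for $\hat P$. Replacing $P$ by $\hat P$ changes the distortion of any decoder by at most $\|\hat P-P\|_1\operatorname{diam}\mathcal X$. ■

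If the collector could announce $\hat P$ before the others reported, the same argument would give distortion $D^*(P,\alpha)+o(1)$. Thus $\Pi_C$ also measures the value of a second round.

### D. Sketches

The space has *$(b,K)$-sketches*, for $K\geq1$, if for every $r>0$ there is a jointly random map $h:\mathcal X\to\{0,1\}^b$ and decision rule with the following property. Given $h(x)$ and $h(x')$, the rule says "near" with probability at least $2/3$ if $d(x,x')\le r$, and "far" with probability at least $2/3$ if $d(x,x')>Kr$.

Let $\sigma(\mathcal X)$ be the infimum of those $K\ge1$ such that for every $r>0$ some map $\Phi$ into Euclidean space satisfies

$$\|\Phi(x)-\Phi(x')\|\le1\ \text{ if }d(x,x')\le r,\qquad\|\Phi(x)-\Phi(x')\|\ge2\ \text{ if }d(x,x')>Kr.\tag{3}$$

Euclidean metrics have $\sigma\le2$. Subsets of $\ell_1$ have $\sigma\le4$, since the square root of an $\ell_1$ metric is Euclidean. The next lemma is a standard use of random Fourier features [12].

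**Lemma 1** *The space $\mathcal X$ has $(250,\,2\sigma(\mathcal X))$-sketches.*

*Proof:* Take $\Phi$ as in (3) with $K=2\sigma(\mathcal X)$, a standard Gaussian vector $G$, and a uniform phase $\varphi$. Draw conditionally independent signs $h(x)$ with means $\cos(\langle G,\Phi(x)\rangle+\varphi)$. For $x\ne x'$,

$$\mathbb E\,h(x)h(x')=\tfrac12e^{-\|\Phi(x)-\Phi(x')\|^2/2}.$$

The correlation is therefore above $0.3$ for near pairs and below $0.1$ for far pairs. Compare the average of $250$ independent copies with $0.2$. By Hoeffding's inequality the error probability is at most $e^{-250/200}<1/3$. ■

## III. Metric distortion

### A. A lower bound for every metric

A private channel need not treat nearby inputs alike. We first show that it must do so after each input is replaced by a suitable nearby distribution.

**Lemma 2** *Let $Q$ be $\alpha$-private and let $\alpha,\rho>0$. There are distributions $\mu_a$ on $\mathcal X$, one for each $a\in\mathcal X$, with output distributions $p_a=\mu_aQ$, such that*

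$$\mathbb E_{\mu_a}d(X,a)\le\rho,\qquad\|\sqrt{p_a}-\sqrt{p_b}\|^2\le\frac{\alpha\,d(a,b)}{2\rho}\quad\text{for all }a,b.$$

*Proof:* After deleting unused outputs, all entries of $Q$ are positive. Let $\nu$ be any row of $Q$, and let $\mu_a$ minimize the Lagrangian

$$\mathrm{KL}(\mu Q\|\nu)+\frac\alpha\rho\,\mathbb E_\mu d(X,a).$$

The point mass at $a$ has value at most $\alpha$, which gives the first claim.

The derivative at $\mu_a$ in the direction $\mu_b-\mu_a$ is nonnegative:

$$\sum_y(p_b(y)-p_a(y))\log\frac{p_a(y)}{\nu(y)}+\frac\alpha\rho\sum_x(\mu_b(x)-\mu_a(x))\,d(x,a)\ge0.$$

Add the same inequality with $a$ and $b$ exchanged. Then

$$\sum_y(p_a(y)-p_b(y))\log\frac{p_a(y)}{p_b(y)}\le\frac\alpha\rho\sum_x(\mu_b(x)-\mu_a(x))\big(d(x,a)-d(x,b)\big)\le\frac{2\alpha\,d(a,b)}\rho.$$

The second claim follows from $(s-t)\log(s/t)\ge4(\sqrt s-\sqrt t)^2$. ■

**Theorem 1** *For every $C\ge1$ and $\varepsilon\ge\log(24C)$,*

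$$\Pi_C(\varepsilon)\ge\frac{\sigma(\mathcal X)}{192\,C}.$$

*Proof:* Fix $\alpha>\Pi_C(\varepsilon)$ and $R>0$, and put $\rho=R/(12C)$. Take an $\alpha$-private $Q$ serving $(\varepsilon,2\rho)$ and apply Lemma 2. The map $\Phi_R(a)=\sqrt{p_a}$ satisfies

$$\|\Phi_R(a)-\Phi_R(b)\|^2\le6C\alpha\,d(a,b)/R.$$

Suppose that $R\le d(a,b)\le2R$, and let $P=(\mu_a+\mu_b)/2$. By (2) with $S=\{a,b\}$,

$$D^*(P,\varepsilon)\le\rho+2Re^{-\varepsilon}\le2\rho.$$

Some decoder $g$ for $Q$ therefore has distortion at most $2C\rho=R/6$ under $P$. Generate $X\sim P$ by drawing $Z$ uniformly from $\{a,b\}$ and then $X\sim\mu_Z$. Two uses of the triangle inequality give

$$\frac R2\big(1-\mathrm{TV}(p_a,p_b)\big)\le\mathbb E\,d(Z,g(Y))\le\rho+\frac R6\le\frac R4.$$

Hence $\|\Phi_R(a)-\Phi_R(b)\|\ge\mathrm{TV}(p_a,p_b)\ge1/2$.

Now let $\Phi=4\bigoplus_j\Phi_{2^jR}$, over those $j\ge0$ with $2^jR\le\operatorname{diam}\mathcal X$. Every pair with $d(a,b)\ge R$ is separated at one of these scales, so $\|\Phi(a)-\Phi(b)\|\ge2$. For all pairs, summing a geometric series gives

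$$\|\Phi(a)-\Phi(b)\|^2\le K\,d(a,b)/R,\qquad K=192C\alpha.$$

Taking $R=d(a,b)$ for any distinct $a,b$ shows that $K\ge4$. Taking $R=Kr$ gives (3). Thus $\sigma(\mathcal X)\le192C\alpha$. ■

Some condition on $\varepsilon$ is needed. By (4) below, a constant output achieves distortion $e^\varepsilon D$ on each member of $\mathcal P(\varepsilon,D)$, so the price is zero for $\varepsilon\le\log C$.

### B. Metrics with short sketches

For the upper bounds we show that each source in $\mathcal P(\varepsilon,D)$ has a small codebook of bounded spread. The proof uses rejection sampling, as in [13].

**Lemma 3** *Let $\varepsilon\ge1$ and $P\in\mathcal P(\varepsilon,D)$. There is a set $S$ with $|S|\le e^{2\varepsilon}$ such that, writing $w(x)=\sum_{s\in S}d(x,s)$,*

$$\mathbb E\,d(X,S)\le3D,\qquad\operatorname{diam}S\le\mathbb E\,w(X)\le e^{5\varepsilon}D.$$

*Proof:* Let $Q_0$ be an $\varepsilon$-private channel into $\mathcal X$ with distortion at most $D$, and let $\nu=PQ_0$. Then $e^{-\varepsilon}\nu(z)\le Q_0(z|x)\le e^\varepsilon\nu(z)$. So for $Z\sim\nu$ independent of $X$,

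$$\mathbb E\,d(X,Z)\le e^\varepsilon D.\tag{4}$$

Let $S$ consist of independent samples $Z_0,\dots,Z_k$ from $\nu$, where $k=\lceil\varepsilon e^\varepsilon\rceil$. Note that $k+1\le e^{2\varepsilon}$. Given $X=x$, accept each $Z_i$ with $i\geq1$ with probability $Q_0(Z_i|x)/(e^\varepsilon\nu(Z_i))$. The first accepted sample has law $Q_0(\cdot|x)$. None is accepted with probability $(1-e^{-\varepsilon})^k\le e^{-\varepsilon}$, independently of $(X,Z_0)$, and in that case we use $Z_0$.

Averaged over $S$, we obtain $\mathbb E\,d(X,S)\le2D$ and $\mathbb E\,w(X)\le e^{3\varepsilon}D$. Some realization therefore has $\mathbb E\,d(X,S)+e^{-3\varepsilon}\mathbb E\,w(X)\le3D$. Finally, $3e^{3\varepsilon}\le e^{5\varepsilon}$, and $d(s,s')\le w(x)$ for all $x$ and all $s,s'\in S$. ■

The individual does not know $S$, so the report must let the collector test any candidate point. Fix $\varepsilon\ge1$, $D>0$, $K\ge1$, and $\Lambda\ge2$, and put

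$$\delta=e^{-11\varepsilon},\qquad J=\lceil5\varepsilon/\log\Lambda\rceil,\qquad r_j=\Lambda^jD\quad(0\le j\le J).$$

A *locator* is a channel $W$, not necessarily private, together with a test on its output for each $s\in\mathcal X$ and each scale $j$. On input $x$, the point $s$ must pass at scale $j$ with probability at least $1-\delta$ if $d(x,s)\le r_j$, and at most $\delta$ if $d(x,s)>Kr_j$.

**Lemma 4** *Suppose a locator satisfies $W(y|x)\le A\nu(y)$ for all $x,y$ and some distribution $\nu$. Then a channel of risk $\log A+11\varepsilon$ serves $(\varepsilon,D)$ with $C=4K\Lambda$.*

*Proof:* Let $Q=(1-\delta)W+\delta\nu$. Since $\delta\nu\le Q(\cdot|x)\le A\nu$, the risk is as claimed. Given $P$, take $S$ from Lemma 3. The decoder outputs a point of $S$ that passes at the smallest possible scale, or an arbitrary point of $S$ if none passes.

Call a run bad if the report is drawn from $\nu$, or if some test for a point of $S$ errs. Since $J+1\le10\varepsilon\le e^{3\varepsilon}$, for each $x$ this has probability at most

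$$\delta\big(1+(J+1)|S|\big)\le2e^{-6\varepsilon}.$$

The distortion is always at most $w(x)$, so bad runs contribute at most $2e^{-\varepsilon}D\le D$.

On a good run, let $u=d(x,S)$. If $u\le r_J$, take the least $j$ with $u\le r_j$. The nearest point passes at scale $j$, so the output is within $Kr_j\le K(D+\Lambda u)$ of $x$. If $u>r_J\ge\operatorname{diam}S$, every point of $S$ is within $2u\le K\Lambda u$ of $x$. In total the distortion is at most $D+KD+3K\Lambda D\le4K\Lambda D$. ■

**Theorem 2** *Let $\varepsilon\ge1$ and $\Lambda\ge2$. If $\mathcal X$ has $(b,K)$-sketches with $b\geq1$, then*

$$\Pi_{4K\Lambda}(\varepsilon)=O\!\left(b\varepsilon+\frac{b\varepsilon^2}{\log\Lambda}\right).$$

*In particular, for $C\ge16\sigma(\mathcal X)$ the price is $O\big(\varepsilon+\varepsilon^2/\log\frac{C}{8\sigma(\mathcal X)}\big)$.*

*Proof:* At each radius $r_j$, draw $t=\lceil198\varepsilon\rceil$ independent sketches. Report the maps, their decision rules, and their values at $x$. Test $s$ by majority vote, which errs with probability at most $e^{-t/18}\le\delta$.

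Let $\nu$ draw the maps and rules in the same way but use uniform values. Then Lemma 4 applies with $A=2^{bt(J+1)}$. The last statement follows from Lemma 1. ■

**Corollary 1** *For a family of finite metric spaces the following are equivalent, with constants depending only on the family.*

1. *For some $C\geq1$ and some $\varepsilon\ge\log(24C)$, the price $\Pi_C(\varepsilon)$ is bounded on the family.*
2. *The quantity $\sigma$ is bounded on the family.*
3. *For some $b$ and $K$, every member has $(b,K)$-sketches.*
4. *For some $C$, every member has $\Pi_C(\varepsilon)=O(\varepsilon^2)$ for all $\varepsilon\ge1$.*

*Proof:* Theorem 1, Lemma 1, and Theorem 2 give $1\Rightarrow2\Rightarrow3\Rightarrow4$. Clearly $4\Rightarrow1$. ■

The link between conditions 2 and 3 is familiar from [10], [11]; the new content is their equivalence with 1 and 4. Constant-size sketches with constant approximation do not exist for finite subsets of $\ell_p$ with fixed $p>2$ [14], or for binary strings under edit distance [15]. On these families, no bounded non-interactive risk comes within a factor $C$ of what two rounds achieve at risk $\log(24C)$.

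### C. Euclidean and $\ell_1$ distortion

The quadratic dependence in Theorem 2 cannot be improved. A source can place a rare subpopulation at any of about $\varepsilon/\log C$ scales, and each scale requires order $\varepsilon$ nats of its own.

To make this precise, suppose that $Q$ serves $(\varepsilon,D)$. Suppose also that a distribution $P'$, a set $S$, and $\theta\in(0,1]$ satisfy

$$\theta\,\mathbb E_{P'}d(X,S)+|S|e^{-\varepsilon}\operatorname{diam}\mathcal X\le D.\tag{5}$$

Let $P$ be the mixture that gives weight $\theta$ to $P'$ and the rest to one point of $S$. By (2), $P\in\mathcal P(\varepsilon,D)$. Since $\Delta(P,Q)\ge\theta\Delta(P',Q)$, we obtain

$$\Delta(P',Q)\le CD/\theta.\tag{6}$$

We combine this with the chain rule, as in the augmented indexing argument of communication complexity [16].

**Theorem 3** *Let $C\ge64$ and $\varepsilon\ge c_0\log C$. The supremum of $\Pi_C(\varepsilon)$ over finite Euclidean metric spaces of any dimension is $\Theta(\varepsilon^2/\log C)$. The same holds for finite subsets of $\ell_1$.*

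*Proof:* The upper bound is Theorem 2 with $\sigma\le4$. For the lower bound, put

$$k=\lceil e^{\varepsilon/4}\rceil,\qquad\Lambda=8C,\qquad L=\lfloor\varepsilon/(2\log\Lambda)\rfloor.$$

Let $\mathcal X=[k]^L$ with $d(x,x')=\max_j\Lambda^j\mathbf 1(x_j\ne x_j')$. Both $d$ and $d^2$ are ultrametrics, and hence leaf metrics of weighted trees. Giving each edge its own coordinate embeds $\mathcal X$ isometrically in $\ell_1$ and in $\ell_2$.

Let $Q$ be $\alpha$-private and serve $(\varepsilon,2)$. Fix $j$ and a suffix $x_{>j}$, and let $P'$ be uniform on the strings with that suffix. Let $S$ contain one such string for each value of coordinate $j$. Then $\mathbb E_{P'}d(X,S)\le\Lambda^{j-1}$ and $ke^{-\varepsilon}\Lambda^L\le1$, so (5) holds with $\theta=\Lambda^{1-j}$. By (6), $\Delta(P',Q)\le\Lambda^j/4$.

Thus, for $X$ uniform on $\mathcal X$, the coordinate $X_j$ can be recovered from $(Y,X_{>j})$ with error probability at most $1/4$. By Fano's inequality,

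$$\alpha\ge I(X;Y)=\sum_{j=1}^LI(X_j;Y|X_{>j})\ge L\left(\tfrac34\log k-\log2\right)=\Omega\!\left(\frac{\varepsilon^2}{\log C}\right).\qquad■$$

### D. General alphabets

**Theorem 4** *Let $M\ge2$, $C\ge2$, and $\varepsilon\ge c_0\log C$. The supremum of $\Pi_C(\varepsilon)$ over metric spaces with at most $M$ points is within absolute constant factors of (1).*

Write $m=\log M$ throughout this subsection.

*Proof of the upper bound:* First we show that $\Pi_1(\varepsilon)\le\varepsilon+m$. Let $Q$ output a uniform symbol with probability $e^{-\varepsilon}$, and its input otherwise. Its risk is at most $\varepsilon+m$. If $Q_0$ is $\varepsilon$-private with average row $\bar Q_0$, then

$$\frac{Q_0(\cdot|x)-e^{-\varepsilon}\bar Q_0}{1-e^{-\varepsilon}}$$

is a channel, and applying it to the output of $Q$ reproduces $Q_0$. This proves the claim, which suffices when $C<64$.

For $C\ge64$ we build a locator from the random orderings of Calinescu, Karloff, and Rabani [17], using the telescoping volume estimate of Mendel and Naor [18]. Let $2\le\Lambda\le C/32$, $q=\lfloor C/(32\Lambda)\rfloor$, and $H=\lceil1/\delta\rceil$. On input $x$, do the following independently at each radius $r=r_j$.

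Choose $t\in\{0,\dots,q-1\}$ for which the balls $B_-=B(x,(2q+2t)r)$ and $B_+=B(x,(2q+2t+2)r)$ satisfy

$$\frac{|B_+|}{|B_-|}\le\left(\frac{|B(x,4qr)|}{|B(x,2qr)|}\right)^{1/q}.\tag{7}$$

Such a $t$ exists because the product of the $q$ ratios telescopes. Draw a uniform ordering of $\mathcal X$, conditioned on the first point $z$ of $B_+$ lying in $B_-$. This event has probability $|B_-|/|B_+|$. Independently draw a uniform function $h:\mathcal X\to[H]$. Report $t$, the ordering, $h$, and $h(z)$.

A point $s$ passes if the first point of $B_s=B(s,(2q+2t+1)r)$ has the reported hash value. If $d(x,s)\le r$, then $B_-\subseteq B_s\subseteq B_+$, so that point is $z$ and $s$ passes. If $d(x,s)>8qr$, then $z\notin B_s$, so $s$ passes with probability $1/H$. This is a locator with $K=8q$, and $4K\Lambda\le C$.

Let $\nu$ be uniform on all reports. Since $4qr_j\le2qr_{j+1}$, the product of the right sides of (7) over all scales is at most $M^{1/q}$. Hence we may take $A=M^{1/q}(qH)^{J+1}$. As $q,\Lambda\le e^\varepsilon$, Lemma 4 gives

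$$\Pi_C(\varepsilon)\le\frac{64\Lambda m}C+O\!\left(\frac{\varepsilon^2}{\log\Lambda}\right).$$

Take $\Lambda=\max\{2,\sqrt\Gamma/32\}$, so that $\log\Lambda=\Omega(\log\Gamma)$. If $\Lambda>2$, then $m/C\le\varepsilon^2/(\Gamma-2)$ gives $\Lambda m/C=O(\varepsilon^2/\sqrt\Gamma)$. In either case the price is $O(m/C+\varepsilon^2/\log\Gamma)$. Together with the bound $\varepsilon+m$, this gives (1). ■

For the lower bound we use the Margulis–Gabber–Galil expanders [19, Theorem 8.2]. For each perfect square $N$ there is an 8-regular multigraph $G$ on $N$ vertices whose walk matrix $T$ has all nontrivial eigenvalues at most $\lambda=5\sqrt2/8$ in absolute value. In the graph metric $d_G$, the diameter is $O(\log N)$ and a ball of radius $s$ has at most $9^s$ points. Let $\mathsf u$ be the uniform distribution on the vertices.

**Lemma 5** *For every distribution $\pi$ on the vertices and every integer $t\ge1$,*

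$$\mathrm{TV}(\pi T^t,\mathsf u)\le\frac{10\,(\mathrm{KL}(\pi\|\mathsf u)+1)}t.$$

*Proof:* Let $f=\pi/\mathsf u$. Since $f\log f\ge-1/e$, the set $\{f>e^{t/10}\}$ has $\pi$-mass at most $10(\mathrm{KL}(\pi\|\mathsf u)+1/e)/t$. This part of $\pi$ contributes at most its mass to the total variation. The density of the remaining part has $L_2(\mathsf u)$ norm at most $e^{t/20}$, so it contributes at most $\frac12\lambda^te^{t/20}\le\frac12e^{-0.07t}\le3/t$. ■

The next construction places copies of $G$ at scales only a factor $\Lambda$ apart, where $\Lambda$ may be much smaller than $C$.

**Lemma 6** *Let $C\ge2$ and $\varepsilon\ge c_0\log C$. Let $\Lambda$ and $L$ be integers with $2\le\Lambda\le3C$ and $1\le L\le\varepsilon/(4\log\Lambda)$. There is a metric space with $\log|\mathcal X|\le c_1LC\varepsilon/\Lambda$ and $\Pi_C(\varepsilon)\ge L\varepsilon/60$, where $c_1$ is an absolute constant.*

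*Proof:* Put $\tau=\lceil\varepsilon\rceil$, $k=\lceil e^{\varepsilon/4}\rceil$, and $\rho=20C\tau/\Lambda$. Choose a perfect square $N$ between $10k^29^{2\rho}$ and four times that number. Then $\log N=O(C\varepsilon/\Lambda)$. Let $\mathcal X$ consist of the $L$-tuples of vertices of $G$, with

$$d(x,x')=\max_j\Lambda^jd_G(x_j,x'_j).$$

For $c_0$ large enough,

$$ke^{-\varepsilon}\operatorname{diam}\mathcal X=O(C\varepsilon e^{-\varepsilon/2})\le\tau.\tag{8}$$

Let $Q$ be $\alpha$-private and serve $(\varepsilon,2\tau)$. For uniform $X$, put $a_j=I(X_j;Y|X_{>j})$, so that $\sum_ja_j\le\alpha$.

Fix $j$ and generate $X$ as follows. Draw the suffix $X_{>j}$, vertices $U_1,\dots,U_{j-1}$, a list of vertices $V^k=(V_1,\dots,V_k)$, and an index $Z\in[k]$, all independently and uniformly. Set $X_j=V_Z$. For $i<j$, let $X_i$ be the endpoint of an independent walk of $t_i=\tau\Lambda^{j-i-1}$ steps from $U_i$. Then $X$ is uniform. By reversibility, given $X$ the $U_i$ are endpoints of independent walks from the $X_i$.

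We first show that $Z$ can be decoded. Condition on $(U_{<j},V^k,X_{>j})$, and let $P'$ be the conditional law of $X$. It is supported within distance $\tau\Lambda^{j-1}$ of the set $S=\{(U_{<j},V_\ell,X_{>j}):\ell\in[k]\}$. By (8), condition (5) holds with $\theta=\Lambda^{1-j}$ and $D=2\tau$. By (6), $X_j$ can be estimated with expected graph distance at most $2C\tau/\Lambda=\rho/10$.

This estimate is within $\rho$ of $X_j$ with probability at least $0.9$. The list entries are pairwise more than $2\rho$ apart with probability at least $1-k^29^{2\rho}/N\ge0.9$. Choosing the nearest entry therefore recovers $Z$ from $(Y,U_{<j},V^k,X_{>j})$ with probability at least $0.8$.

We next remove the decoder's knowledge of $U_{<j}$. For $i<j$, let

$$R_i=(U_{i+1},\dots,U_{j-1},Z,V^k,X_{>j},Y).$$

This tuple can be generated from $(X_{>i},Y)$ using randomness independent of $U_i$. Let $\pi_i$ be the posterior of $X_i$ given $(X_{>i},Y)$, so that $\mathbb E\,\mathrm{KL}(\pi_i\|\mathsf u)=a_i$. Replacing $U_i$ by an independent uniform vertex changes the law of $(U_i,R_i)$ in total variation by at most

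$$\mathbb E\,\mathrm{TV}(\pi_iT^{t_i},\mathsf u)\le10(a_i+1)/t_i,$$

by Lemma 5. Make these replacements in the order $i=1,\dots,j-1$. The success probability drops by at most

$$\eta_j=\sum_{i<j}\frac{10(a_i+1)}{\tau\Lambda^{j-i-1}}.$$

The decoder now uses only $(Y,V^k,X_{>j})$ and independent randomness. Fano's inequality and the Markov chain $(Z,V^k)\to X_{\ge j}\to Y$ give

$$(0.8-\eta_j)\log k-\log2\le I(Z;Y|V^k,X_{>j})\le a_j.$$

Thus $0.8\le\eta_j+4(a_j+1)/\varepsilon$ for every $j$. Since $\Lambda\ge2$, we have $\sum_j\eta_j\le20(\alpha+L)/\varepsilon$. Summing over $j$ yields $0.8L\le24(\alpha+L)/\varepsilon$. Hence $\alpha\ge L(\varepsilon/30-1)\ge L\varepsilon/60$. ■

*Proof of the lower bound in Theorem 4:* We treat the three terms of (1) separately.

For the first, take the uniform source on two points at distance 1. It has $D^*(P,\varepsilon)\le e^{-\varepsilon}$, while every $\alpha$-private channel has $\Delta(P,Q)\ge e^{-\alpha}/2$. The price is therefore at least $\varepsilon-\log(2C)\ge\varepsilon/2$.

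For the second, we may assume $M\ge64$, since otherwise the first term dominates. Take $G$ with $M/4\le N\le M$ and apply the usual expander argument [20]. Let $\Phi$ satisfy (3) with $r=6$. The endpoints of a stationary six-step walk have mean squared image distance at most 1. Since $\lambda^6<1/2$, two independent uniform vertices have mean squared image distance at most 2. So at least half of all pairs are within graph distance $6K$, and $9^{6K}\ge N/2$. Thus $\sigma(G)=\Omega(m)$, and Theorem 1 gives a price of $\Omega(m/C)$.

For the third, put

$$\Lambda=\lceil\Gamma\rceil\le3C,\qquad L=\left\lfloor\min\left\{\frac{m\Lambda}{c_1C\varepsilon},\ \frac\varepsilon{4\log\Lambda}\right\}\right\rfloor.$$

Use Lemma 6 if $L\ge1$, and the two-point space if $L=0$. Either way we obtain a space with at most $M$ points and price $\Omega((L+1)\varepsilon)$. Finally,

$$\frac{m\Lambda}C\ge\frac{m\varepsilon^2}{\varepsilon^2+m}\ge\frac12\min\{m,\varepsilon^2\},$$

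and $\log\Lambda\le2\log\Gamma$. The price is therefore $\Omega(\min\{m,\varepsilon^2/\log\Gamma\})$. ■

When $\log M\ge C\varepsilon^2$, the theorem says that the worst-case price is $\Theta((\log M)/C)$. For general metrics, logarithmic growth in the alphabet size therefore survives joint processing and any fixed multiplicative loss in distortion.

## IV. Conclusion

In this paper we studied how far the robust privacy-distortion tradeoff of [1] improves when the collector processes the reports jointly. Up to a constant factor in distortion, the dependence on the alphabet can be removed exactly for those families of metrics that have constant-size sketches. Even for these, the risk must in general grow quadratically. For other families no bounded risk suffices, although a second round would remove the penalty.

Our achievability results assume i.i.d. data and let the number of individuals grow with the alphabet fixed. We have not optimized that number or the running time. We have also not determined the worst-case price for Euclidean metrics when $C$ is close to 1, or for general metrics when $\log C<\varepsilon<c_0\log C$. It would be interesting to know whether a similar dichotomy holds for distortions that do not satisfy the triangle inequality.
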